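# Complexity of large-update interior point methods for linear programming in terms of the near-optimal bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard iteration bounds for interior point methods grow with the square root of the dimension or of the rank of the linear program. We give a bound that also reflects the combinatorial structure near the optimum. Consider the primal feasible bases and the dual feasible bases whose objective values are within $\Delta$ of the optimal value, and let $k(\Delta)\ge1$ bound the number of column exchanges between any two of them. From a strictly feasible point close to the $\mu$-center, our algorithm reduces $\mu$ by a fixed factor and recenters in $O(n^{1/3}k(2n\mu)^{1/6}\log^4 n)$ iterations. An iteration factors one matrix $AD^2A^T$, and then solves one Newton system or computes the diagonal of the associated projection. The algorithm is deterministic, works in exact real arithmetic, and is given neither $k$ nor a basis. The bound contains no condition number. It is smaller than $\sqrt n$ by a power of $n$ when $k\le n^{1-\delta}$ for a fixed $\delta>0$, whatever the rank. It gives no improvement when $k$ is proportional to $n$.

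**Mathematics Subject Classification.** 90C05, 90C51, 90C60.

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $m$, with $n\ge3$, and let $b\in\mathbb R^m$ and $c\in\mathbb R^n$. We study the pair of linear programs

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},$$

$$(D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge 0\}.$$

Small-update interior point methods (IPMs) solve them in $O(\sqrt n\log\frac n\varepsilon)$ iterations [17]. Large-update methods are faster in practice, but their classical bound is $O(n\log\frac n\varepsilon)$. Peng, Roos and Terlaky [16] reduced it to $O(\sqrt n\log n\log\frac n\varepsilon)$, and Bai, El Ghami and Roos [3] developed a general analysis of kernel functions. Ai and Zhang [1] reached the small-update bound in a wide neighborhood. Bouafia, Benterki and Yassine [5] studied the kernel functions

$$\psi(t)=p\,\frac{t^2-1}{2}+e^{p(1/t-1)}-1,\qquad p>0, \tag{1.1}$$

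and stated the large-update bound $O(\sqrt n\log^2n\log\frac n\varepsilon)$ for fixed $p$. None of these bounds says when a large update costs less than $\sqrt n$ iterations.

Smaller bounds are known when the rank is small. Vaidya and Atkinson [19] replaced $\sqrt n$ by $(nm)^{1/4}$ with a volumetric barrier, and Lee and Sidford [14] replaced it by $\sqrt m$ up to logarithms. Both change the weights of the central path. The ordinary path can have nearly $\sqrt n$ sharp turns even when $m=O(\log n)$ [9]. Smaller bounds are also known for unit-capacity flows [15] and for problems defined by M-matrices [21]. The instance-dependent bounds of [2, 20] remove the dependence on $\varepsilon$ but contain higher powers of $n$, while warm starts such as [22] reduce the logarithmic factor. The recent long-step method of [13] has nearly matrix multiplication running time, but recenters through about $n^2$ successive coordinate steps.

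Our bound uses a different parameter. For $\Delta\ge0$, let $\mathcal B(\Delta)$ consist of the primal feasible bases and the dual feasible bases whose objective values are within $\Delta$ of the optimal value. All bases representing a degenerate vertex are counted. Put

$$k(\Delta)=\max\big\{1,\ \max\{|B\setminus B'|:B,B'\in\mathcal B(\Delta)\}\big\}. \tag{1.2}$$

This number is unchanged by scaling the variables, is nondecreasing in $\Delta$, and is at most $\max\{1,\min\{m,n-m\}\}$. It does not count the near-optimal vertices, of which there may be exponentially many in $k$.

We prove that, from a strictly feasible point close to the $\mu$-center, a large update can be completed in

$$O\big(n^{1/3}\,k(2n\mu)^{1/6}\log^4n\big)$$

iterations, as defined in Section 2. To our knowledge, no earlier bound is below $\sqrt n$ for all programs with, for example, $m=n/2$ and $k=n^{0.9}$.

The parameter can be small throughout the run even when the rank is large. Consider $\max\{e^Tx:Gx\le e,\ x\ge0\}$, where $G$ is a positive square matrix whose $r$-th finite differences along rows and along columns are positive. These conditions define a nonempty open set of matrices. A sequence with positive $r$-th differences takes each value at most $r$ times. Hence every primal or dual feasible basis is within $r$ exchanges of the slack basis, and $k(\Delta)\le2r$ for every $\Delta$.

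The method is suggested by the limit $p\to\infty$ in (1.1). The function $\psi/p$ tends to $(t^2-1)/2$ for $t\ge1$ and to $+\infty$ for $t<1$. The limiting large-update neighborhood therefore asks only that $x_is_i\ge\mu$ and $x^Ts=O(n\mu)$. It leaves room to make a minority of the products $x_is_i$ very large. We spend this room on variables that are not clearly basic or nonbasic, and we show that a small $k$ forces them to be a minority. The kernel function measures proximity to the centers, but the search directions come from these weights.

Several ingredients are borrowed. The weights are a primal-dual variant of the leverage weights of [14, 19], computed by a contraction as in Cohen and Peng [7]. We follow targets as in [12], and clip trial points in the spirit of Gondzio's correctors [10]. The main new step, Proposition 4.3, bounds leverage in terms of $k$. Its proof uses volume sampling [8], a sampling argument related to Clarkson's [6], and a count of tight constraints in the style of Beck and Fiala [4].

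Throughout, $(P)$ and $(D)$ are strictly feasible and a point close to a center is given. This includes the start $x^0=s^0=e$ assumed in [5]. If the start is obtained by a self-dual embedding, then $k$ refers to the embedded program.

Section 2 describes the algorithm, and Section 3 gives the properties of the weights. Section 4 relates them to the near-optimal bases. Section 5 derives the iteration bound, and Section 6 contains concluding remarks.

The vector of ones is $e$. Products, quotients, powers and logarithms of vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. We write $\|z\|_G^2=z^TGz$ and $\lambda(H)=\sum_{i\in H}\lambda_i$ for an index set $H$. Implied constants are absolute, except that iteration counts may depend on $p$ and on the update parameter $\theta$.

## 2. The algorithm

Let $\mathcal F$ be the affine space of pairs $(x,s)$ with $Ax=b$ and $c-s\in\operatorname{range}A^T$. Any direction $(\delta x,\delta s)$ in $\mathcal F$ satisfies $\delta x^T\delta s=0$. The $\mu$-center $(x(\mu),s(\mu))$ is the positive point of $\mathcal F$ with $xs=\mu e$. As in [5], proximity is measured by

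$$\Psi(x,s;\mu)=\sum_{i=1}^n\psi(v_i),\qquad v=\sqrt{xs/\mu}.$$

For a positive diagonal matrix $D$, put $\Pi=DA^T(AD^2A^T)^{-1}AD$. An **iteration** factors one matrix $AD^2A^T$, and then either solves one Newton system or computes the diagonal of $\Pi$. For dense data both cost $O(m^2n)$ operations. All other work consists of elementary vector operations.

Given a partition $(B,N)$ of the indices, where $B$ need not be a basis, we rename the variables:

$$z=(x_B,s_N),\qquad u=(s_B,x_N).$$

Thus $uz=xs$, and $\delta u^T\delta z=0$ for directions in $\mathcal F$. For $d>0$, take $D_{ii}^2=1/d_i$ on $B$ and $D_{ii}^2=d_i$ on $N$, and define

$$\lambda_i(d)=\begin{cases}1-\Pi_{ii},&i\in B,\\ \Pi_{ii},&i\in N,\end{cases}\qquad K(d)=\sum_i\lambda_i(d). \tag{2.1}$$

The leverage $\lambda_i\in[0,1]$ measures how much the scaling $D$ disagrees with the partition at index $i$.

For $z>0$, $\mu>0$ and $\nu\ge1$, the **weights** $w=w(z,\mu,\nu)$ are defined by

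$$w=e+(\nu-1)\lambda(d),\qquad d=\frac{\mu(\nu w)^{1/3}}{z^2}. \tag{2.2}$$

The **target** with parameters $(\mu,\nu)$ is the positive point of $\mathcal F$ satisfying

$$u=g(z),\qquad\text{where } g(z)=\mu\, w(z,\mu,\nu)/z. \tag{2.3}$$

Lemmas 3.3 and 5.1 show that these definitions make sense. For $\nu=1$ the target is the $\mu$-center.

An outer iteration raises the weights, reduces $\mu$, and lowers the weights again. It follows the route

$$(\mu,1)\to(\mu,\Omega)\to((1-\theta)\mu,\Omega)\to((1-\theta)\mu,1), \tag{2.4}$$

whose length is measured in the coordinates $(\log\mu,\log\nu)$.

A target is computed from an estimate $\hat z>0$ by the following **corrector**. Let $\hat w$ approximate $w(\hat z,\mu,\nu)$ within a factor $1.1$, and put

$$\mathcal C=\{z:\|\log(z/\hat z)\|_\infty\le1/25\},\qquad G=26\mu\operatorname{diag}(\hat w/\hat z^2).$$

Starting from $z=\hat z$, solve the Newton system

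$$(u^+,z^+)\in\mathcal F,\qquad u^++G(z^+-z)=g(z), \tag{2.5}$$

and replace $z$ by $z^+$ clipped componentwise to $\mathcal C$. This is repeated $O(\log n)$ times, with $g$ evaluated approximately as in Lemma 5.3. The intermediate points $(u^+,z^+)$ need not be positive.

```
Input: p > 0; a fixed θ in (0,1); ε > 0; τ = 10^(-5) p;
       a strictly feasible (x,s) and μ > 0 with Ψ(x,s;μ) ≤ τ.
while 2nμ > ε do                                   (outer iteration)
    B := {i : Π_ii ≥ 1/2}, for D² = diag(x/s);  L := 1;
    repeat
        Ω := max{1, (n/L)^(3/5)};  ẑ := (x_B, s_N);
        cut each leg of (2.4) into the fewest equal pieces
            of length at most 1/(C₀ (L n²)^(1/6));
        for the successive endpoints of the pieces do
            run the corrector from ẑ;
            ẑ := its last clipped point;
        L := 2L;
    until the last (u⁺,z⁺) is positive and has Ψ ≤ τ at (1-θ)μ;
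    (x,s) := this point;  μ := (1-θ)μ.
```

**Figure 1.** The algorithm. The absolute constant $C_0$ is fixed in Section 5.

## 3. The weight function and its properties

**Lemma 3.1.** *If $(x,s)$ is strictly feasible and $\Psi(x,s;\mu)\le\tau$, then $\|\log(x/x(\mu))\|_\infty$ and $\|\log(s/s(\mu))\|_\infty$ are at most $1/100$.*

*Proof.* Since $\psi''\ge p$ and $\psi(1)=\psi'(1)=0$, we have $\|v-e\|^2\le2\cdot10^{-5}$. Write $x_i/x_i(\mu)=v_i\exp(r_i)$, so that $s_i/s_i(\mu)=v_i\exp(-r_i)$. The equation $(x-x(\mu))^T(s-s(\mu))=0$ becomes

$$\sum_i 2v_i(\cosh r_i-1)=\|v-e\|^2.$$

Hence $|r_i|$ and $|\log v_i|$ are both less than $1/200$. ∎

Let $M$ be the Jacobian of $\lambda$ with respect to $\log d$.

**Lemma 3.2.** *For any partition the following hold.*

(i) *$M$ is symmetric, $\sum_j|M_{ij}|\le2\lambda_i$, and $0\preceq M\preceq2\operatorname{diag}(\lambda)$.*

(ii) *$\lambda_i(d')\le\exp(2\|\log(d'/d)\|_\infty)\,\lambda_i(d)$.*

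(iii) *If $i\ne j$ are in the same part of the partition, then $\lambda_i$ is nonincreasing in $d_j$.*

(iv) *If $d'\le d$, with equality outside a set $H$, then $K(d')\ge K(d)-2\sum_{i\in H}\lambda_i(d)$.*

*Proof.* Differentiation gives $\partial\Pi_{ii}/\partial\log D_{jj}^2=\delta_{ij}\Pi_{ii}-\Pi_{ij}^2$. Thus, for $i\ne j$, the entry $M_{ij}$ equals $-\Pi_{ij}^2$ within a part and $\Pi_{ij}^2$ across the parts. Since $\Pi^2=\Pi$,

$$M_{ii}=\lambda_i(1-\lambda_i)=\sum_{j\ne i}|M_{ij}|.$$

This proves (i) and (iii), and (ii) follows by integration. It also shows that $\lambda(H)-\lambda(H^c)$ is nondecreasing in each $d_j$ with $j\in H$. Its value at $d$ is $2\lambda(H)-K(d)$, and its value at $d'$ is at least $-K(d')$. This proves (iv). ∎

**Lemma 3.3.** *Equation (2.2) has a unique positive solution. It satisfies*

$$1\le w_i\le\nu,\qquad \nu\lambda_i\le w_i, \tag{3.1}$$

*and, for fixed $\mu$ and $\nu$,*

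$$\|\log(w(z)/w(z'))\|_\infty\le12\|\log(z/z')\|_\infty. \tag{3.2}$$

*For $\nu\le n$, it can be computed to relative accuracy $\epsilon\le1/2$ in $O(\log(n/\epsilon))$ iterations.*

*Proof.* By Lemma 3.2(ii), the map $\log w\mapsto\log(e+(\nu-1)\lambda(d))$ is a contraction with factor $2/3$ in the maximum norm. It is also $4$-Lipschitz in $\log z$. This gives existence, uniqueness and (3.2). The bounds (3.1) follow from $w_i=1-\lambda_i+\nu\lambda_i$. To compute $w$, iterate the contraction from $e$. ∎

**Lemma 3.4.** *The weights are smooth in $(z,\mu,\nu)$. Along a curve with $|\dot\mu/\mu|+|\dot\nu/\nu|\le1$, put $\zeta=\dot z/z$ and $W=\operatorname{diag}(w)$. Then*

$$\frac{z\dot g}{\mu}=W^{1/2}\big(f-\Lambda W^{1/2}\zeta\big), \tag{3.3}$$

*where $\Lambda=\Lambda(z,\mu,\nu)$ is symmetric, $I\preceq\Lambda\preceq13I$, and*

$$\|f\|\le|\dot\mu/\mu|\sqrt{e^Tw}+9\sqrt{\nu K}.$$

*If $\mu$ and $\nu$ are constant, then $f=0$.*

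*Proof.* Put $S=(\nu-1)W^{-1/2}MW^{-1/2}$, so that $0\preceq S\preceq2I$. The linearization of (2.2) is

$$(I-S/3)W^{-1/2}\dot w=W^{-1/2}\varphi-2SW^{1/2}\zeta,$$

where

$$\varphi=\dot\nu\lambda+(\nu-1)\Big(\frac{\dot\mu}{\mu}+\frac{\dot\nu}{3\nu}\Big)Me.$$

Since $I-S/3\succeq I/3$, the implicit function theorem gives smoothness. We have $z\dot g/\mu=\dot w+w\dot\mu/\mu-w\zeta$. Therefore (3.3) holds with

$$\Lambda=I+2(I-S/3)^{-1}S,\qquad f=\frac{\dot\mu}{\mu}W^{1/2}e+(I-S/3)^{-1}W^{-1/2}\varphi.$$

Finally, $|\varphi_i|\le3\nu\lambda_i$, so (3.1) gives $\|W^{-1/2}\varphi\|^2\le9\nu K$. ∎

## 4. Near-optimal bases and the total leverage

In this section we fix $\Delta$ and write $k=k(\Delta)$ and $\ell=k\log n$. We take $B$ to be an optimal basis, that is, one that is both primal and dual feasible. It is used only in the analysis. With the tableau $T=-A_B^{-1}A_N$, the directions in $\mathcal F$ are given by

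$$\delta x_B=T\delta x_N,\qquad\delta s_N=-T^T\delta s_B. \tag{4.1}$$

Consider the distribution on pairs $I\subseteq B$, $J\subseteq N$ of equal size defined by

$$\pi_d(I,J)=e^{-V(d)}\det(T_{IJ})^2\prod_{i\in I\cup J}d_i, \tag{4.2}$$

where $V(d)$ normalizes the probabilities. The empty pair shows that $V\ge0$.

By the Cauchy–Binet formula, the random basis $(B\setminus I)\cup J$ is the determinantal process with kernel $\Pi$. In particular,

$$\lambda_i(d)=\Pr(i\in I\cup J)=\frac{\partial V}{\partial\log d_i}.$$

If $\sigma_1,\sigma_2,\dots$ are the singular values of $(\sqrt{d_i}\,T_{ij}\sqrt{d_j})$, then $V=\sum_h\log(1+\sigma_h^2)$, and so

$$\lambda(B)=\lambda(N)=\frac K2=\sum_h\frac{\sigma_h^2}{1+\sigma_h^2}. \tag{4.3}$$

Formula (4.2) extends $\lambda$ continuously to $d\ge0$, and we use Lemma 3.2 in this extended sense.

We need two standard facts.

- The number of points of a determinantal process with symmetric kernel in a fixed set is distributed as a sum of independent Bernoulli variables [11]. This applies to $|J\cap H|$ and, by complementation, to $|I\cap H|$.
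- If $a$ ranges over a subspace of dimension $r$ and the thresholds $t_j$ are fixed, the sets $\{j:a_j\ge t_j\}$ have VC dimension at most $r$. There are therefore at most $(n+1)^r$ of them [18].

**Lemma 4.1.** *Let $x$ be primal feasible with objective value within $\Delta$ of the optimum. Then the rows of $T$ with $x_i=0$ have rank at most $k$. Likewise, if $(y,s)$ is dual feasible with value within $\Delta$ of the optimum, the columns of $T$ with $s_j=0$ have rank at most $k$.*

*Proof.* Let $I\subseteq B$ index independent rows with $x_I=0$. Deleting the columns $I$ from $A$ leaves a matrix of rank $m$. The resulting program is feasible and bounded, so it has a feasible basis $B'$ of value at most $c^Tx$. Then $B'\in\mathcal B(\Delta)$ and $|I|\le|B\setminus B'|\le k$.

Let $J\subseteq N$ index independent columns with $s_J=0$. The dual face on which $s_J=0$ has a vertex of value at least $b^Ty$. Extend $J$ to a basis $B'$ among the constraints tight at this vertex. Then $B'\in\mathcal B(\Delta)$ and $|J|\le|B'\setminus B|\le k$. ∎

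**Lemma 4.2.** *Let $F$ be a matrix with positive weights $\omega_i$ on its rows and columns, and let $\gamma>0$. Let $Q\ni0$ be a polytope of pairs $(f,h)$ defined by $\|f\|_\infty,\|h\|_\infty\le1$ and by further linear constraints. Suppose that the further constraints active at any point of $Q$ have rank at most $\rho$.*

*Then there is $(f,h)\in Q$ with the following properties, where $X$ is the set of its coordinates equal to $\pm1$.*

(i) *$f^TFh\ge\gamma\,\omega(X)$.*

(ii) *The matrix $(F_{ij}/\sqrt{\omega_i\omega_j})_{i,j\notin X}$ has at most $\rho$ singular values greater than $2\gamma$.*

*Proof.* Maximize over $Q$ the quadratic form

$$f^TFh-\gamma\sum_i\omega_if_i^2-\gamma\sum_j\omega_jh_j^2.$$

The maximum is nonnegative, which gives (i). If (ii) fails, the form is positive definite on a subspace of dimension greater than $\rho$ consisting of vectors that vanish on $X$. This subspace contains a nonzero direction that preserves all active constraints. A small step along it or along its negative increases the form, a contradiction. ∎

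The next proposition is the main estimate. If the total leverage is large, we can choose a well-conditioned random submatrix of $T$ and make most of its primal and dual variables large without losing feasibility. The tableau then produces a bilinear term larger than the duality gap permits.

**Proposition 4.3.** *Let $(u,z)$ be strictly feasible with $u^Tz\le\Delta$. Let $d\ge0$, $\lambda=\lambda(d)$ and $K=K(d)$. Suppose that an index set $U$ and numbers $\kappa,\alpha>0$ satisfy $\lambda(U^c)\le K/8$ and*

$$d_i\le\kappa\,\frac{u_i}{z_i},\qquad\alpha\lambda_i\le u_iz_i\qquad(i\in U).$$

*Put $\Gamma=\sum_{i\in U}u_iz_i$. Then*

$$K=O\Big(\ell+\big(\ell\kappa^2\Gamma^2/\alpha^2\big)^{1/3}\Big).$$

*Proof.* Remove from $U$ the indices with $\lambda_i=0$. Let $R=C\ell$, where $C$ is a sufficiently large absolute constant. We may assume that $K>R$. Put

$$t=\sqrt{R/K},\qquad q_i=t^2\lambda_i,\qquad\beta=2^{-10},\qquad\bar u_i=\beta u_i/q_i\qquad(i\in U).$$

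Then $q(U)\le R$.

*Step 1: a distribution with small marginals.* Set $d'_i=0$ outside $U$. On $U$, choose $d'$ to minimize

$$V(d')-\sum_{i\in U}q_i\log d_i'\qquad\text{subject to }0<d'_i\le td_i.$$

The minimum is attained because $V\ge0$ and $q>0$. The optimality conditions give $\lambda_i(d')\le q_i$ on $U$, with equality on $H_0=\{i\in U:d_i'<td_i\}$.

If $\lambda(H_0)\ge K/8$, then $K(d')\ge q(H_0)\ge R/8$. Otherwise $\lambda(H_0\cup U^c)\le K/4$. Lemma 3.2(iv) then gives $K(d'/t)\ge K/2$, and Lemma 3.2(ii) gives $K(d')\ge t^2K/2=R/2$. In both cases,

$$R/8\le K(d')\le R. \tag{4.4}$$

*Step 2: two feasible polyhedra.* Replace the components of $x_N$ in $U$ by a vector $\xi$, keep its other components fixed, and determine $x_B$ from (4.1). Call the result $x(\xi)$. Define $s(\eta)$ in the same way, by replacing the components of $s_B$ in $U$. The original point corresponds to $\xi=u_{U\cap N}$ and $\eta=u_{U\cap B}$.

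By (4.1), the bilinear terms cancel in

$$\sum_{i\in U\cap B}\eta_ix_i(\xi)+\sum_{j\in U\cap N}\xi_js_j(\eta). \tag{4.5}$$

So (4.5) is an affine function of $\xi$ plus an affine function of $\eta$. Let $\mathcal P$ be the set of $\xi$ for which $x(\xi)\ge0$, and for which both $c^Tx(\xi)$ and the first affine function keep their original values. Define $\mathcal D$ in the same way on the dual side.

On $\mathcal P\times\mathcal D$, the expression (4.5) equals $\Gamma$ and all its terms are nonnegative. Hence

$$0\le\sum_{i\in U\cap B}\eta_ix_i(\xi)\le\Gamma\qquad(\xi\in\mathcal P,\ \eta\in\mathcal D). \tag{4.6}$$

Lemma 4.1 applies at every point of $\mathcal P$ and of $\mathcal D$.

Let $\mathcal H$ be the family of sets

$$H(a)=\{j\in U\cap N:a_j\ge1/\bar u_j\},$$

where $a$ lies in the span of at most $k$ rows of $T$, restricted to $U$, and the normals of the two equations defining $\mathcal P$. Then $|\mathcal H|\le(n+1)^{2k+2}$. Define $\mathcal H'$ in the same way on the dual side.

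*Step 3: a random submatrix.* Draw $(I,J)$ from $\pi_{d'}$. Then $I\cup J\subseteq U$, and the matrix

$$Y=\Big(\sqrt{d_i'/q_i}\;T_{ij}\,\sqrt{d_j'/q_j}\Big)_{i\in I,\,j\in J}$$

is invertible. We claim that each of the following events has probability at least $0.9$:

(a) $R/32\le|I|=|J|\le R$;

(b) $|J\cap H|\le2q(H)+R/512$ for all $H\in\mathcal H$;

(c) $|I\cap H|\le2q(H)+R/512$ for all $H\in\mathcal H'$;

(d) fewer than $R/128$ singular values of $Y$ are below $1/1400$.

By (4.4), the mean of $|I|$ lies in $[R/16,R/2]$. Its variance is at most its mean, so Chebyshev's inequality gives (a).

For fixed $H$ we have $\mathbb E\,2^{|J\cap H|}\le\exp(q(H))\le4^{q(H)}$. Markov's inequality and a union bound give (b), since $\log_2(10|\mathcal H|)\le R/512$. The proof of (c) is the same.

For (d), put $r=\lceil R/128\rceil$. By Jacobi's identity, the sum of the squares of the $r\times r$ minors of $Y^{-1}$ is

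$$\Sigma=\sum_{\substack{I_0\subseteq I,\ J_0\subseteq J\\|I_0|=|J_0|=r}}\frac{\pi_{d'}(I\setminus I_0,\,J\setminus J_0)}{\pi_{d'}(I,J)}\prod_{i\in I_0\cup J_0}q_i.$$

Taking the expectation cancels the denominator, so

$$\mathbb E\,\Sigma\le(R^r/r!)^2\le350^{2r}.$$

Also, $\Sigma$ is the $r$-th elementary symmetric function of the numbers $\sigma_h(Y)^{-2}$. If $r$ singular values are below $1/1400$, then $\Sigma>1400^{2r}$. This has probability at most $16^{-r}$, which proves the claim.

Fix $(I,J)$ satisfying (a)–(d). Then $Y$ has at least $R/64$ singular values that are at least $1/1400$.

*Step 4: most of the selected variables can be made large.* Let $\xi$ maximize the concave piecewise linear function $\sum_{j\in J}\min\{1,\xi_j/\bar u_j\}$ over $\mathcal P$. The optimality conditions provide a supergradient $\phi\ge0$ and a vector $a$ with

$$a\ge\phi,\qquad a^T\xi=\phi^T\xi\le|J|.$$

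Here $a$ is a nonnegative combination of the outer normals of the tight constraints $x_i(\xi)\ge0$, $i\in B$, plus a combination of the normals of the two equations. Consequently $\xi$ maximizes the linear function defined by $a$ over $\mathcal P$, and so $a^Tu_{U\cap N}\le R$. By Lemma 4.1, $H(a)\in\mathcal H$.

For $j\in H(a)$ we have $q_j\le\beta a_ju_j$. Since $a\ge0$, it follows that $q(H(a))\le\beta R$. If $j\in J$ and $\xi_j<\bar u_j$, then $\phi_j=1/\bar u_j$, so $j\in H(a)$. By (b), there are at most $R/256$ such indices.

Thus $\xi_j\ge\bar u_j$ on a set $J'\subseteq J$ with $|J\setminus J'|\le R/256$. In the same way, (c) gives $\eta\in\mathcal D$ with $\eta_i\ge\bar u_i$ on a set $I'\subseteq I$ with $|I\setminus I'|\le R/256$.

Let $F=(\eta_iT_{ij}\xi_j)_{i\in I',\,j\in J'}$. It is obtained from $Y_{I'J'}$ by multiplying each row and each column by a factor whose square is at least

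$$\bar u_i^2\,\frac{q_i}{d_i'}=\frac{\beta^2u_i^2}{q_id_i'}\ge\frac{\beta^2u_iz_i}{t^3\kappa\lambda_i}\ge\frac{\beta^2\alpha}{t^3\kappa}.$$

By interlacing, $F$ has at least $R/128$ singular values that are at least

$$\sigma=\frac{\beta^2\alpha}{1400\,t^3\kappa}.$$

*Step 5: comparison with the gap.* Let $Q$ consist of the pairs $(f,h)\in[-1,1]^{I'}\times[-1,1]^{J'}$, extended by zero, such that

$$\eta\pm\eta f\in\mathcal D,\qquad\xi\pm\xi h\in\mathcal P.$$

Nonnegativity of these four vectors follows from the box constraints. By Lemma 4.1, the other active constraints have rank at most $4k+4$.

Apply Lemma 4.2 with unit weights and $\gamma=\sigma/4$. By (ii) and interlacing, $|X|\ge R/128-4k-4\ge R/256$. By (i),

$$f^TFh\ge\sigma R/1024.$$

Now evaluate the sum in (4.6) at the four points $(\xi\pm\xi h,\ \eta\pm\eta f)$. The alternating sum of the four values equals $4f^TFh$, and it is at most $2\Gamma$. Hence $\sigma R=O(\Gamma)$. Substituting $t^2=R/K$ gives

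$$K^{3/2}=O\big(\sqrt R\,\kappa\Gamma/\alpha\big),$$

which is the required bound. ∎

The next lemma shows that the algorithm's partition is close to the optimal basis.

**Lemma 4.4.** *If $n\mu\le\Delta$, then at the $\mu$-center only $O(\ell)$ indices satisfy $\lambda_i(u/z)\ge1/3$.*

*Proof.* Rescale the variables and the objective so that $u=z=e$. By primal-dual symmetry, it suffices to bound the size $r$ of $I_0=\{i\in B:\lambda_i(e)\ge1/3\}$.

Take $d_i=0$ on $B\setminus I_0$ and $d_i=1$ elsewhere, and write $\lambda=\lambda(d)$ and $K=K(d)$. By Lemma 3.2(iii) and (4.3), $r/3\le K/2\le r$. Put $J_0=\{j\in N:0<\lambda_j<10^{-7}\}$.

Suppose first that $\lambda(J_0)\le K/8$. The set $U=I_0\cup\{j\in N:\lambda_j\ge10^{-7}\}$ has $O(r)$ elements. Proposition 4.3 with $\kappa=\alpha=1$ gives $r=O(\ell+(\ell r^2)^{1/3})$. Therefore $r=O(\ell)$.

Otherwise $\lambda(J_0)>r/12$. Apply Lemma 4.2 to $F=T_{I_0J_0}$, with row weights $1$, column weights $\lambda_j$ and $\gamma=200$. The further constraints require that both choices $x_N=e\pm h$ be primal feasible and have the original objective value. By Lemma 4.1 we may take $\rho=2k+1$.

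These constraints imply $\|Th\|_\infty\le1$, so $f^TFh\le r$. Hence $\omega(X)\le r/200$. The set $J_1=J_0\setminus X$ therefore has $\lambda(J_1)\ge r/16$. By Lemma 3.2(iii) and (4.3), the singular values of $T_{I_0J_1}$ satisfy

$$\sum_h\frac{\sigma_h^2}{1+\sigma_h^2}\ge\frac r{16}.$$

There are at most $r$ of them, so at least $r/32$ are at least $1/\sqrt{32}$. Deleting the rows in $X$ leaves at least $r/40$ such singular values. After column $j$ is divided by $\sqrt{\lambda_j}$, they exceed $400=2\gamma$. Lemma 4.2(ii) now gives $r/40\le2k+1$. ∎

## 5. Movement of the target during an outer iteration

We return to the partition chosen by the algorithm. At a target, $w$, $d$, $\lambda$ and $K$ denote the quantities in (2.1) and (2.2).

**Lemma 5.1.** *The target exists and is unique at every point of the route (2.4), and it is smooth along each leg. When the route is traversed at unit speed,*

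$$\|\dot z/z\|_\infty^2=O\Big(\nu^{-3/5}\big(\nu K+(\dot\mu/\mu)^2\,e^Tw\big)\Big). \tag{5.1}$$

*Proof.* By Lemma 3.4, the Jacobian of $g$ with respect to $z$ is negative definite. Since $\delta u^T\delta z=0$ in $\mathcal F$, a target is unique and the linearization of (2.3) is nonsingular. Starting from the $\mu$-center, the target can therefore be continued locally.

Put $\zeta=\dot z/z$ and $\chi=z\dot u/\mu$. From $\zeta^T\chi=0$ and (3.3) we obtain $\|W^{1/2}\zeta\|\le\|f\|$ and $\|W^{-1/2}\chi\|\le14\|f\|$. Thus

$$E:=\sum_j\Big(w_j\zeta_j^2+\frac{\chi_j^2}{w_j}\Big)=O\big(\nu K+(\dot\mu/\mu)^2e^Tw\big).$$

In particular,

$$\zeta_i^2\le E/w_i. \tag{5.2}$$

The vector $D^{-1}\dot x$ lies in the range of $I-\Pi$, and $D\dot s$ lies in the range of $\Pi$. The Cauchy–Schwarz inequality gives

$$d_i\dot z_i^2\le\lambda_i\sum_j\big(d_j\dot z_j^2+\dot u_j^2/d_j\big).$$

Substitute $d=\mu(\nu w)^{1/3}/z^2$ and use $1\le w_j\le\nu$. This yields

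$$(\nu w_i)^{1/3}\zeta_i^2\le\lambda_i\sum_j\Big((\nu w_j)^{1/3}\zeta_j^2+\frac{\chi_j^2}{(\nu w_j)^{1/3}}\Big)\le\lambda_i\nu^{1/3}E.$$

Since $\nu\lambda_i\le w_i$, we get

$$\zeta_i^2\le w_i^{2/3}E/\nu. \tag{5.3}$$

The geometric mean of (5.2) and (5.3), with exponents $2/5$ and $3/5$, is $\zeta_i^2\le\nu^{-3/5}E$. This proves (5.1).

Finally, $E=O(\nu n)$ in all cases. So $\log z$ has bounded speed, and the continuation covers the whole route. ∎

Now consider an outer iteration that starts at the parameter $\bar\mu$. Put $\Delta=2n\bar\mu$ and $\ell=k(\Delta)\log n$.

**Lemma 5.2.** *There is an absolute constant $C_1\ge1$ such that, if $L\ge C_1\ell$, then along the whole route*

$$e^Tw\le3n/2,\qquad\|\dot z/z\|_\infty=O\big((Ln^2)^{1/6}\big).$$

*Proof.* If $L\ge n$, then $\Omega=1$ and $w=e$, and (5.1) gives speed $O(\sqrt n)$. Assume that $L<n$.

Let $B^*$ be an optimal basis, and mark by a star the quantities defined with respect to it. For $i\in B\triangle B^*$, the rule defining $B$ gives $\lambda_i^*\ge1/2$ for the scaling $D^2=\operatorname{diag}(x/s)$ of the initial iterate. By Lemmas 3.1 and 3.2(ii), the corresponding leverage at the $\bar\mu$-center is at least $\exp(-0.04)/2>1/3$. Lemma 4.4 gives

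$$|B\triangle B^*|=O(\ell).$$

Consider a target with $e^Tw\le2n$. Its gap $\mu\, e^Tw$ is at most $\Delta$. Define $d^*_i=1/d_i$ on $B\triangle B^*$ and $d_i^*=d_i$ elsewhere. This leaves $D$ unchanged. Hence $\lambda^*=\lambda$ on $U=(B\triangle B^*)^c$, and $|K^*-K|\le|U^c|$.

If $K^*\le8|U^c|$, then $K=O(\ell)$. Otherwise, by (3.1), Proposition 4.3 applies with $\kappa=\nu^{1/3}$, $\alpha=\mu\nu$ and $\Gamma\le2n\mu$. In either case,

$$\nu K=O\big(\nu\ell+(\nu^{5/3}\ell n^2)^{1/3}\big).$$

The second term dominates because $\nu\le(n/\ell)^{3/5}$. For $C_1$ large enough we conclude that

$$\nu K\le\tfrac12\big(\nu^{5/3}Ln^2\big)^{1/3}\le n/2. \tag{5.4}$$

Thus $e^Tw\le2n$ implies $e^Tw=n+(\nu-1)K\le3n/2$. Initially $e^Tw=n$, so by continuity (5.4) holds on the whole route.

On the first and third legs, $\dot\mu=0$, and (5.1) and (5.4) give

$$\|\dot z/z\|_\infty^2=O\big(\nu^{5/9-3/5}(Ln^2)^{1/3}\big)=O\big((Ln^2)^{1/3}\big).$$

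On the second leg they give

$$\|\dot z/z\|_\infty^2=O\big(n\Omega^{-3/5}\big)=O\big(n(L/n)^{9/25}\big)=O\big((Ln^2)^{1/3}\big).\qquad∎$$

At these targets $v=\sqrt w\ge e$, so $\Psi\le p(e^Tw-n)/2\le pn/4$. They therefore lie in a large-update neighborhood of the kind used in [5].

**Lemma 5.3.** *Let $(u^\circ,z^\circ)$ be a target with $\nu\le n$, and suppose that $z^\circ\in\mathcal C$. For any fixed $\delta\in(0,1)$, the corrector finds, in $O(\log^2n)$ iterations, a point of $\mathcal F$ whose components are within relative error $\delta/n$ of the target.*

*Proof.* By (3.2), on $\mathcal C$ the vector $w(z)/z^2$ is within a factor $1.1\exp(14/25)<2$ of $\hat w/\hat z^2$. Lemma 3.4 therefore gives

$$G/52\preceq-g'(z)\preceq G\qquad(z\in\mathcal C).$$

Suppose that $g(z)$ is evaluated with relative error at most $\epsilon$. The error vector $r$ then satisfies $\|r\|_{G^{-1}}=O(\epsilon n\sqrt\mu)$. By (2.5),

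$$(u^+-u^\circ)+G(z^+-z^\circ)=G(z-z^\circ)+g(z)-g(z^\circ)+r.$$

The two terms on the left are orthogonal in the $G^{-1}$ inner product. Hence

$$\Big(\|u^+-u^\circ\|_{G^{-1}}^2+\|z^+-z^\circ\|_G^2\Big)^{1/2}\le\tfrac{51}{52}\|z-z^\circ\|_G+O(\epsilon n\sqrt\mu).$$

Clipping does not increase the $G$-distance to $z^\circ$, and the initial distance is $O(n\sqrt\mu)$. After $O(\log(1/\epsilon))$ steps, the left side is $O(\epsilon n\sqrt\mu)$.

Both $G_{ii}(z_i^\circ)^2$ and $(u_i^\circ)^2/G_{ii}$ are at least a constant multiple of $\mu$. So all relative errors are $O(\epsilon n)$. Take $\epsilon$ to be a small multiple of $\delta/n^2$. There are then $O(\log n)$ steps, and by Lemma 3.3 each costs $O(\log n)$ iterations. ∎

**Theorem 5.4.** *Fix $p>0$ and $\theta\in(0,1)$. Let a strictly feasible pair with $\Psi(x^0,s^0;\mu_0)\le\tau$ be given, and let $0<\varepsilon\le n\mu_0$. In exact real arithmetic, the outer iteration of Figure 1 that starts at $\mu$ takes*

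$$O\big(n^{1/3}\,k(2n\mu)^{1/6}\log^4n\big)$$

*iterations. The algorithm returns a strictly feasible pair with $x^Ts\le\varepsilon$ after*

$$O\Big(n^{1/3}\,k(2n\mu_0)^{1/6}\,\log^4n\,\log\frac{2n\mu_0}{\varepsilon}\Big)$$

*iterations. The implied constants depend only on $p$ and $\theta$.*

*Proof.* Consider a trial with $L\ge C_1\ell$. By Lemma 5.2, we can fix $C_0$ so that $\log z$ changes by at most $1/50$ in the maximum norm between consecutive targets. By Lemma 3.1, the first estimate is within $1/100$ of the initial center in the same measure. By induction, using Lemma 5.3 with small $\delta$, every target lies in the box of its corrector.

The last target is the $(1-\theta)\mu$-center. Since $\psi(t)=O((t-1)^2)$ near $1$ for fixed $p$, a sufficiently small $\delta=\delta(p)$ makes the last point positive with $\Psi\le\tau$. The trial is therefore accepted.

A trial with smaller $L$ is still well defined, because the weights are evaluated only at positive clipped points. If it is accepted, its output is also a valid start for the next outer iteration.

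The route has length $O(\log n)$, so a trial costs $O((Ln^2)^{1/6}\log^3n)$ iterations. Summing over $L=1,2,4,\dots$ up to $2C_1\ell$ gives

$$O\big(n^{1/3}\ell^{1/6}\log^3n\big),$$

which implies the first bound.

There are $O(\log(2n\mu_0/\varepsilon))$ outer iterations, and $k(2n\mu)\le k(2n\mu_0)$ in each of them. At termination, $x^Ts=\mu\|v\|^2\le2n\mu\le\varepsilon$. ∎

If $k(2n\mu)\le n^{1-\delta}$, a large update thus costs $O(n^{1/2-\delta/6}\log^4n)$ iterations. If $k(2n\mu)$ is proportional to $n$, the bound is $O(\sqrt n\log^4n)$, which exceeds the classical one by logarithmic factors.

## 6. Concluding remarks

We have bounded the cost of a large update by the number of column exchanges that separate the near-optimal primal and dual feasible bases. The bound needs no assumption on the rank, the conditioning or the distribution of the data, and the algorithm adapts to the parameter without knowing it. It also applies to warm starts: a well-centered point with a small gap can reduce the polynomial factor in the iteration bound as well as the logarithmic one.

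The constants are large, and we make no claim about numerical performance. We also do not claim that the exponents are optimal. When the rank is small, the bound of [14] is better, and for very small $k$ sampling methods such as [6] may be better. It would be interesting to know whether $\sqrt k$ iterations per update suffice up to logarithmic factors, and whether the primal feasible bases alone are enough to obtain a bound of the present form.
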